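# Uniform Guarantees for a Rank Aware Pursuit with Random Fourier-Type Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the noiseless sparse multiple measurement vector (MMV) problem when the $m\times n$ measurement matrix consists of random samples of a bounded orthonormal system. We show that, with high probability, a single draw of the matrix serves all jointly $k$-sparse signals of rank $r$ in general position once $m\ge Ck(\log n+\frac1r\log(2k)\log\frac nk)$. For each such signal a randomized rank aware pursuit returns, with probability at least $1-e^{-k/4}$, fewer than $4k$ indices containing the support and an estimate whose error has rank below $r/50$. The estimate is exact for Fourier matrices of prime length and for trigonometric polynomials sampled on the torus. For Walsh–Hadamard matrices the number of measurements is optimal up to a constant when $n^\alpha\le k\le n^{1-\alpha}$ and $r\le k^{1-\alpha}$, with $\alpha>0$ fixed. The $\log n$ term can also be removed altogether: $m\ge Ck\log^7k$ suffices if $r\ge C\log^6n$, and $m\ge Ck^2/r$ suffices if $k\ge\log^5n$.

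**Index Terms**

Multiple measurement vectors, greedy algorithm, rank, bounded orthonormal system, restricted isometry.

## I. Introduction

In the sparse MMV problem a matrix $\mathbf X$ with $k$ nonzero rows and rank $r$ is to be found from $\mathbf Y=\Phi\mathbf X$. For $r=k$ this is done by MUSIC [1], and several algorithms extend MUSIC to $r<k$ [2], [3], [4]. Blanchard and Davies [5] quantified what the rank is worth. For a fixed $\mathbf X$ in general position and an independent Gaussian $\Phi$, rank aware pursuits need only $m\gtrsim k(1+\frac1r\log n)$ measurements.

The application in [1], multi-coset sampling, uses rows of a Fourier matrix instead, and the sampling pattern is fixed before any signal is seen. The proof in [5] covers neither feature, because it needs the columns outside the support to be independent of the residual. To our knowledge, the best uniform guarantees for random Fourier-type matrices come from the restricted isometry property (RIP), and this includes rank aware guarantees such as [3], [6]. Following Rudelson and Vershynin [7] and Haviv and Regev [8], Burstein, Iosevich and Krause [9] recently obtained the RIP from $O(k\log(2k)\log(2en/k))$ rows. This is optimal for Walsh–Hadamard matrices [10]. Moreover, every matrix with the RIP has $m\gtrsim k\log(n/k)$ rows [11]. An argument based on the RIP therefore cannot reproduce the gain found in [5], however large the rank.

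The purpose of this paper is to show that such a gain exists for every bounded orthonormal system, and that it holds for all signals in general position at once. We prove that each of the following conditions is sufficient:

$$m\ge Ck\Big(\log n+\frac1r\log(2k)\log\frac nk\Big), \tag{1}$$

$$r\ge C\log^6n\quad\text{and}\quad m\ge Ck\log^7k, \tag{2}$$

$$k\ge\log^5n\quad\text{and}\quad m\ge Ck^2/r. \tag{3}$$

In (1) the rank divides the product of logarithms in the optimal RIP bound. We prove a matching lower bound for Walsh–Hadamard matrices with $n^\alpha\le k\le n^{1-\alpha}$ and $r\le k^{1-\alpha}$. In (2) a polylogarithmic rank removes the dependence of $m$ on $n$. In (3) a rank proportional to $k$ gives the optimal order $m=O(k)$.

Under these conditions a randomized pursuit finds a short list containing the support, and it finds $\mathbf X$ up to an error of rank below $r/50$. For the Fourier systems in Theorem 2 the error is zero. For general systems some error of low rank is unavoidable, as Section VI shows.

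## II. Notation and Problem Formulation

Let $\psi_1,\dots,\psi_n$ be complex functions that are orthonormal for a probability measure $\mu$ and satisfy $|\psi_j|\le\beta$. Draw $t_1,\dots,t_m$ independently from $\mu$ and set $\Phi_{lj}=m^{-1/2}\psi_j(t_l)$. Fourier and Walsh–Hadamard sampling have $\beta=1$. The columns of $\Phi$ are $\varphi_j$, and $\Phi_\Omega$ consists of the columns indexed by $\Omega$.

The support $\Lambda$ of $\mathbf X\in\mathbb C^{n\times r}$ is the set of indices of its nonzero rows. We call $\mathbf X$ *admissible* if $r\le|\Lambda|\le k$ and it is in general position, meaning that any $r$ nonzero rows are linearly independent. The task is to estimate an admissible $\mathbf X$ from $\Phi$, $k$ and $\mathbf Y=\Phi\mathbf X$. In all theorems $4k\le n$.

We write $Pg=\int g\,d\mu$, $P_mg=\frac1m\sum_lg(t_l)$ and $a\wedge b=\min(a,b)$. Relative entropy is denoted by $D(\cdot\|\cdot)$. The constants $C,c>0$ may change from line to line and depend only on $\beta$ and on an accuracy $0<\epsilon\le1/4$. The constant $C_0$ is absolute.

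We use Talagrand's inequality in the following form [12]. If $Z=\sup_g|(P_m-P)g|$ over a separable class of real functions with $|g|\le b$ and $Pg^2\le\sigma^2$, then

$$\mathbb P\Big\{Z>2\mathbb EZ+C_0\big(\sigma\sqrt{u/m}+bu/m\big)\Big\}\le e^{-u}. \tag{4}$$

## III. A Greedy MMV Algorithm

RA-OMP [2] scores each column against an orthonormal basis of the residual and selects the highest score. Without the RIP a few wrong columns may score very highly. We therefore make a weighted random choice among the best columns, and finish with the augmented MUSIC step of [3], [4]. The resulting algorithm takes polynomially many arithmetic operations.

**Algorithm 1** Randomized RA-OMP + MUSIC

1. Set $\Omega=\emptyset$.
2. Repeat $2k$ times:
   - Compute $\mathbf U=\mathrm{ortho}(\mathbf Y-\Phi_\Omega\Phi_\Omega^\dagger\mathbf Y)$ and the scores $\|\mathbf U^*\varphi_j\|_2^2$.
   - Let $T$ consist of the $k$ indices outside $\Omega$ with the largest scores. If these scores all vanish, leave the loop.
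   - Draw $j\in T$ with probability proportional to its score and add it to $\Omega$.
3. Return $\hat\Lambda=\{j:\varphi_j\in\mathrm{range}[\mathbf Y,\Phi_\Omega]\}$ and the matrix $\hat{\mathbf X}$ that equals $\Phi_{\hat\Lambda}^\dagger\mathbf Y$ on $\hat\Lambda$ and zero elsewhere.

Its behaviour is governed by the following quantity.

**Definition 1** (Rank aware isometry constant). Let $\mathcal X$ be the set of $\mathbf X\in\mathbb C^{n\times r}$ with at most $k$ nonzero rows and $\mathbf X^*\mathbf X=\mathbf I/r$. Put

$$\delta_{k,r}=\max_{\mathbf X\in\mathcal X}\big|\|\Phi\mathbf X\|_F^2-1\big|.$$

By Ky Fan's principle, $\delta_{k,r}\le\epsilon$ means that for every $|S|=k$ the mean of the $r$ largest eigenvalues of $\Phi_S^*\Phi_S$, and the mean of the $r$ smallest, are within $\epsilon$ of $1$. Thus $\delta_{k,1}$ is the usual RIP constant, and $\delta_{k,r}$ is nonincreasing in $r$.

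**Lemma 1.** *Let $\rho=\lceil r/50\rceil$, suppose $\delta_{4k,\rho}\le1/4$, and let $\mathbf X$ be admissible. In any iteration with $|\Lambda\setminus\Omega|>r$, the selected index lies in $\Lambda$ with probability at least $3/4$.*

*Proof:* Choose $S\supset\Lambda\cup\Omega\cup T$ with $|S|=4k$ and put $\mathbf M=\Phi_S^*\Phi_S$. The eigenvectors of $\mathbf M$ with eigenvalues in $[3/4,5/4]$ span a space $\mathcal G$ of codimension at most $2\rho-2<r/25$.

The residual is $\Phi\mathbf Z$, where $\mathbf Z$ is supported on $\Lambda\cup\Omega$ and agrees with $\mathbf X$ outside $\Omega$. General position gives $\mathrm{rank}(\mathbf Z)=r$. Hence $V=\mathrm{range}(\mathbf Z)\cap\mathcal G$ has dimension at least $r-(2\rho-2)$. The scores do not depend on the choice of basis, so we may let $\mathbf U$ begin with an orthonormal basis of $\Phi V$.

Let $u=\Phi z$ be one of these basis vectors, with $z\in V$. Then $\|z\|_2^2\le4/3$ and $\|\Phi_S^*u\|_2^2=\|\mathbf Mz\|_2^2\ge3/4$. The vector $\mathbf Mz$ vanishes on $\Omega$. Outside $\Lambda\cup\Omega$ it agrees with $(\mathbf M-\mathbf I)z$, whose squared norm is at most $1/12$. So $u$ contributes at least $2/3$ to the scores in $\Lambda\setminus\Omega$ and at most $1/12$ to those in $T\setminus\Lambda$.

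There are at most $2\rho-2$ other columns of $\mathbf U$. Together they contribute at most the sum of the $2\rho-2$ largest eigenvalues of $\mathbf M$. Since $2\rho-2$ is either zero or at least $\rho$, this sum is at most $\frac54(2\rho-2)\le r/20$.

The total score of $T\setminus\Lambda$ is therefore at most $r/12+r/20$. The total score of $T$ is at least that of $\Lambda\setminus\Omega$, which is at least $\frac23\cdot\frac{24}{25}r$. The ratio is below $1/4$. □

**Theorem 2** (Recovery from the isometry constant). *Suppose $\delta_{4k,\lceil r/50\rceil}\le1/4$. For every admissible $\mathbf X$, with probability at least $1-e^{-k/4}$ over its own random choices, Algorithm 1 gives*

$$\Lambda\subset\hat\Lambda,\qquad|\hat\Lambda|<4k,\qquad\mathrm{rank}(\hat{\mathbf X}-\mathbf X)<r/50. \tag{5}$$

*On this event $\hat{\mathbf X}=\mathbf X$ in each of the following cases:*

- *any $4k$ columns of $\Phi$ are linearly independent;*
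- *the system is the discrete Fourier basis of prime length $n$;*
- *the system consists of distinct characters of a torus, sampled uniformly, apart from a null set of samples.*

*Proof:* Call an iteration successful if it selects from $\Lambda$ or if $|\Lambda\setminus\Omega|\le r$ already holds. The loop cannot be left before the latter happens, and we count skipped iterations as successful. By Lemma 1 and the Azuma–Hoeffding inequality, at least $k$ of the $2k$ iterations succeed with probability at least $1-e^{-k/4}$. Then $|\Lambda\setminus\Omega|\le r$ at the end. The remaining rows of $\mathbf X$ are independent, so the corresponding columns of $\Phi$ lie in $\mathrm{range}[\mathbf Y,\Phi_\Omega]$. This proves $\Lambda\subset\hat\Lambda$.

Any set of at most $4k$ columns has nullity at most $\rho-1$, and $\mathrm{range}[\mathbf Y,\Phi_\Omega]$ has dimension at most $2k+r$. Hence $|\hat\Lambda|\le2k+r+\rho-1<4k$. The columns of $\hat{\mathbf X}-\mathbf X$ lie in $\ker\Phi_{\hat\Lambda}$, whose dimension is at most $\rho-1<r/50$. This gives (5) and the first case.

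In the other two cases every square minor on distinct rows is nonzero. For prime length this is Chebotarev's theorem [13]. On the torus it holds almost surely, since each minor is a nonzero analytic function of the samples. The number of distinct rows is at least $\mathrm{rank}(\Phi)\ge4k-\rho+1\ge|\hat\Lambda|$, so $\Phi_{\hat\Lambda}$ is injective. □

It remains to bound $\delta_{k,r}$. For $\mathbf X\in\mathcal X$ with rows $x_j\in\mathbb C^r$, define

$$G_{\mathbf X}=\sum_j\psi_jx_j,\qquad f_{\mathbf X}=\|G_{\mathbf X}\|_2^2,\qquad K=k/r.$$

Then $0\le f_{\mathbf X}\le\beta^2K$, $Pf_{\mathbf X}=1$ and $\delta_{k,r}=\max_{\mathcal X}|(P_m-P)f_{\mathbf X}|$. By (4),

$$\mathbb E\delta_{k,r}\le\epsilon\quad\Longrightarrow\quad\mathbb P\{\delta_{k,r}>3\epsilon\}\le e^{-cmr/k}. \tag{6}$$

## IV. Sparse MMV Recovery at Every Rank

As in [7], [8], we approximate $G_{\mathbf X}$ at a sequence of precisions by sampling rows of $\mathbf X$. Describing one row costs $\log(n/k)+O(r)$ in entropy. Its fluctuation is spread evenly over $r$ directions, so for $r\lesssim\log k$ the number of rows needed falls by a factor $r$. To avoid paying at every precision, we charge all precisions to one relative entropy budget. This is in the spirit of the entropic descent of [9] and of van Handel's use of convexity in chaining [14]. At $r=1$ our bound has the same order as that of [9].

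For now assume $r\le\lceil\log2k\rceil$ and fix $t_1,\dots,t_m$. Let $\Delta_a=4^{-a}\beta\sqrt{2K}$, let $J$ be the first index with $\Delta_J\le\epsilon^2$, and put $\eta=\epsilon^3/(36J\Delta_1^2)$. On $\mathbb C^r$-valued functions of the sample we use the norm

$$\|G\|_\eta=\max\{P_m(\omega\|G\|_2):0\le\omega\le1/\eta,\ P_m\omega\le1\}.$$

At most a fraction $\eta$ of the samples have $\|G(t_l)\|_2>\|G\|_\eta$.

A *letter* is a pair $(j,z)$, where $1\le j\le n$ and the $2r$ real coordinates of $z\in\mathbb C^r$ are integers in $[-k,k]$. Let $\mathcal P$ be the compact convex set of distributions $p$ on letters with $\mathbb E_pzz^*\preceq2\mathbf I$, and set $G_p=\sqrt K\,\mathbb E_p[\psi_jz]$. Let $p_0(j,z)$ be proportional to $2^{-\|z\|_1}$, with the $\ell_1$ norm taken over real coordinates. Write $F(p)=D(p\|p_0)$.

To represent $\mathbf X\in\mathcal X$, choose $j$ uniformly from a set of $k$ indices containing its support. Round the real coordinates of $\sqrt{kr}\,x_j$ to adjacent integers, independently and without bias, to obtain $z$. The resulting distribution $p_{\mathbf X}$ has $G_{p_{\mathbf X}}=G_{\mathbf X}$, $\mathbb Ezz^*\preceq\frac32\mathbf I$ and $\mathbb E\|z\|_1\le\sqrt2\,r$. Therefore $p_{\mathbf X}\in\mathcal P$ and

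$$F(p_{\mathbf X})\le\log\frac nk+2r\log3+\sqrt2\,r\log2\le\log\frac nk+4r. \tag{7}$$

The first lemma uses the standard median of means estimator [15].

**Lemma 3.** *For $1\le a\le J$ there are an integer $s_a\le CK\log(2k)/\Delta_a^2$ and a rule turning $s_a$ letters into a function $\hat G_a$, with $\|\hat G_a(t_l)\|_2\le\Delta_0$, such that the following holds. If the letters are drawn independently from any $p\in\mathcal P$, then $\|\hat G_a-G_p\|_\eta\le\Delta_a/2$ with probability at least $1/2$.*

*Proof:* Fix a sample point $t$. For a unit vector $w$, the variable $\mathrm{Re}\langle\sqrt K\psi_j(t)z,w\rangle$ has second moment at most $\Delta_0^2$. In particular $\|G_p(t)\|_2\le\Delta_0$.

Split the letters into an odd number $B$ of blocks of size $\lceil1024\Delta_0^2/\Delta_a^2\rceil$, and let $M_w$ be the median of the block means of this variable. Chebyshev's and Hoeffding's inequalities give $|M_w-\mathrm{Re}\langle G_p(t),w\rangle|\le\Delta_a/16$, except with probability $e^{-B/8}$.

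Let $w$ range over a $1/2$-net of the unit sphere of size at most $5^{2r}$. Define $\hat G_a(t)$ to minimize $\max_w|M_w-\mathrm{Re}\langle y,w\rangle|$ over $\|y\|_2\le\Delta_0$. Its error is always at most $2\Delta_0$, and it is at most $\Delta_a/4$ except with probability $5^{2r}e^{-B/8}$. Some $B\le C\log2k$ makes this probability at most $\eta\Delta_a/(16\Delta_0)$. By Markov's inequality, with probability at least $1/2$ the exceptional fraction of sample points is at most $\eta\Delta_a/(8\Delta_0)$. The error in $\|\cdot\|_\eta$ is then at most $\Delta_a/4+\Delta_a/4$. □

**Lemma 4.** *There is a law $\mathbb Q$ on sequences of $J$ words, the $a$th having $s_a$ letters, with the following property. For each $\mathbf X\in\mathcal X$ there is a law $\mathbb Q_{\mathbf X}$ under which $\|\hat G_a-G_{\mathbf X}\|_\eta\le\Delta_a$ for all $a$, and*

$$\sum_{a=1}^J\Delta_a^2H_a(\mathbf X)\le CK\log(2k)\Big(\log\frac nk+r\Big), \tag{8}$$

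*where $H_a(\mathbf X)$ is the relative entropy of $\mathbb Q_{\mathbf X}$ from $\mathbb Q$ on the first $a$ words.*

*Proof:* Given the first $a-1$ words, let

$$\mathcal P_a=\{p\in\mathcal P:\|G_p-\hat G_b\|_\eta\le\Delta_b\text{ for all }b<a\}.$$

Let $q_a$ minimize $F$ on $\mathcal P_a$, with $q_a=p_0$ if this set is empty. Under $\mathbb Q$ the letters of the $a$th word are independent with law $q_a$. Under $\mathbb Q_{\mathbf X}$ the same draw is conditioned on $\|\hat G_a-G_{\mathbf X}\|_\eta\le\Delta_a$. Denote the probability of this event, given the earlier words, by $\kappa_a$.

Under $\mathbb Q_{\mathbf X}$ we always have $p_{\mathbf X}\in\mathcal P_a$. Let $p_a$ minimize $F$ on

$$\mathcal P_a\cap\{p:\|G_p-G_{\mathbf X}\|_\eta\le\Delta_a/2\}, \tag{9}$$

and put $d_a=F(p_a)-F(q_a)$. Since $q_a$ minimizes $F$ on a convex set containing $p_a$, Csiszár's Pythagorean inequality [16] gives $D(p_a\|q_a)\le d_a$.

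By Lemma 3 the conditioning event has probability at least $1/2$ when the letters have law $p_a$. The data processing inequality then gives $\frac12\log(1/\kappa_a)-\log2\le s_ad_a$. In particular $\kappa_a>0$, and

$$H_a(\mathbf X)=\mathbb E\sum_{b\le a}\log\frac1{\kappa_b}\le\mathbb E\sum_{b\le a}(2s_bd_b+2).$$

The $d_a$ telescope. Put $F_a=F(q_a)$ for $a\le J$ and $F_a=F(p_{\mathbf X})$ for $a>J$. Every $p\in\mathcal P_{a+2}$ has $\|G_p-G_{\mathbf X}\|_\eta\le2\Delta_{a+1}=\Delta_a/2$, so it belongs to (9), as does $p_{\mathbf X}$. Hence $d_a\le F_{a+2}-F_a$ and $\sum_ad_a\le2F(p_{\mathbf X})$. Finally $\sum_{a\ge b}\Delta_a^2\le2\Delta_b^2$ and $\Delta_b^2s_b\le CK\log2k$, so (8) follows from (7). □

**Lemma 5.** *For any $1\le r\le k\le n$ with $n\ge2$, condition (1) implies $\mathbb E\delta_{k,r}\le\epsilon$.*

*Proof:* First let $r\le\lceil\log2k\rceil$. Following [8], we stop refining a value once it is known to small relative error. Put $u_a=\|\hat G_a\|_2$ and $b_a=36\Delta_a^2/\epsilon^2$. At a sample point where $a$ is the first index with $u_a\ge\Delta_a/\epsilon$, set $h_a=u_a^2\wedge b_a$. Elsewhere set $h_a=0$. Thus $h_a$ depends only on the first $a$ words.

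Under $\mathbb Q_{\mathbf X}$, all but a fraction $J\eta$ of the samples satisfy $|u_a-\sqrt{f_{\mathbf X}}|\le\Delta_a$ for every $a$. Consider such a point. If it stops at $a>1$, then $u_a\le u_{a-1}+5\Delta_a\le6\Delta_a/\epsilon$, and the last bound also holds for $a=1$. So $h_a=u_a^2$, which differs from $f_{\mathbf X}$ by at most $4\epsilon f_{\mathbf X}$. If it never stops, then $f_{\mathbf X}\le\epsilon$. At the remaining points the error is at most $b_1=\epsilon/(J\eta)$. Hence

$$P_m\Big|f_{\mathbf X}-\sum_ah_a\Big|\le4\epsilon P_mf_{\mathbf X}+2\epsilon. \tag{10}$$

Let $\xi_1,\dots,\xi_m$ be independent random signs. Choose $\mathbf X=\mathbf X(\xi)$ to maximize $|\sum_l\xi_lf_{\mathbf X}(t_l)|$, and draw the words from $\mathbb Q_{\mathbf X}$. If instead the words were drawn from $\mathbb Q$, independently of $\xi$, we would have

$$\mathbb E\exp\Big(\lambda\Big|\sum_l\xi_lh_a(t_l)\Big|-\frac{\lambda^2}2\sum_lh_a(t_l)^2\Big)\le2.$$

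Take $\lambda=\epsilon/b_a$ and apply the variational inequality $\mathbb E_{\nu}W\le D(\nu\|\nu')+\log\mathbb E_{\nu'}e^W$ to these two joint laws. Since $h_a^2\le b_ah_a$, we get

$$\mathbb E\Big|\frac1m\sum_l\xi_lh_a(t_l)\Big|\le\frac\epsilon2\,\mathbb EP_mh_a+\frac{b_a}{\epsilon m}\big(\mathbb EH_a(\mathbf X)+\log2\big).$$

Sum over $a$, and use (8), (10) and $P_mf_{\mathbf X}\le1+\delta_{k,r}$. Averaging over the sample, symmetrization gives

$$\mathbb E\delta_{k,r}\le16\epsilon(1+\mathbb E\delta_{k,r})+\frac{Ck\log(2k)}{mr}\Big(\log\frac nk+r\Big).$$

The claim follows after replacing $\epsilon$ by a small fixed multiple of itself. At $r=\lceil\log2k\rceil$ the last term is at most $Ck\log n/m$, so monotonicity in $r$ covers all larger ranks. □

These lemmas give our first main theorem.

**Theorem 6** (Uniform recovery at every rank). *There are $C,c>0$, depending only on $\beta$, such that if (1) holds, then with probability at least $1-e^{-cmr/k}$ the matrix $\Phi$ satisfies $\delta_{4k,\lceil r/50\rceil}\le1/4$. For such a matrix the conclusions of Theorem 2 hold for every admissible $\mathbf X$.*

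*Proof:* Apply Lemma 5 and (6) to the pair $(4k,\lceil r/50\rceil)$ with $\epsilon=1/12$. □

## V. Sparse MMV Recovery without the $\log n$ Term

The term $k\log n$ in (1) is the price of naming the sampled rows. When $r$ is large, the scalar $f_{\mathbf X}$ can be approximated using far fewer rows than the vector $G_{\mathbf X}$. These few rows determine a sparse graph on the dictionary, and the other rows that matter can be named cheaply as neighbours in this graph. Counting structured sets through small generating sets is familiar from work on random Cayley graphs [17]. Here orthonormality takes the place of the group law.

Until the end of Lemma 9, put $L=\log n$ and assume $r\ge C_1L^6$ with $C_1=C_1(\beta,\epsilon)$ large. In particular $k$ and $n$ are large. Set

$$\gamma=\frac{\epsilon}{2000\log L}.$$

A *level* $\tau$ is a power of two between $1$ and $\tau_0$, the first power of two that is at least $\beta^2K$. An *exponent* $p$ is a power of two between $p_-$ and $p_+$, the first powers of two that are at least $6\log k$ and $6L$ respectively. There are at most $2\log k$ levels and $2\log L$ exponents, and always $k/\tau\ge cr$. Put

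$$s_0=\Big\lceil\frac k{\tau L}\Big\rceil,\qquad s=\Big\lceil\frac{Ck}{\gamma^2\tau}\Big\rceil,\qquad d=\Big\lceil\frac{Cp}{\gamma^2}\Big\rceil.$$

Fix a $1/k$-net $\mathcal Z$ of the ball of radius $2\sqrt k$ in $\mathbb C^d$, with $|\mathcal Z|\le k^{4d}$.

**Lemma 7.** *Let $f=f_{\mathbf X}$ with $\mathbf X\in\mathcal X$, and let $\nu$ be a finite measure. There are functions*

$$\tilde f=\mathrm{Re}\sum_{i,j\in T}c_{ij}\psi_i\bar\psi_j,\qquad\hat f=\Big\|\frac1s\sum_{a=1}^s\psi_{j_a}z_a\Big\|_2^2,$$

*with $|T|\le2s_0\wedge k$, $|\tilde f|\le\beta^2k$ and $z_a\in\mathcal Z$, each within $\gamma\|\tau+f\|_{L^p(\nu)}$ of $f$ in $L^p(\nu)$.*

*Proof:* On a set of $k$ indices containing the support, put $\pi_j=(1/k+\|x_j\|_2^2)/2$ and $v_j=x_j/\pi_j$. Then $\|v_j\|_2\le\sqrt k$ and $\sum_j\pi_jv_jv_j^*\preceq2K\mathbf I$. Let $\hat G$ be the mean of $\psi_jv_j$ over $N$ independent draws from $\pi$.

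Fix a point $t$, and let $\|\cdot\|_{(q)}$ denote the $q$th moment norm over the random draws. Integrating (4) and Bernstein's inequality gives, for $q\le24L$,

$$\|\hat G-G_{\mathbf X}\|_{(q)}\le C(\sqrt{k/N}+\theta),\qquad\|\langle\hat G-G_{\mathbf X},w\rangle\|_{(q)}\le C\theta\|w\|_2, \tag{11}$$

where $\theta=\sqrt{LK/N}+L\sqrt k/N$.

First take $N=s_0$, so that $\theta\le CL^2\sqrt{\tau/r}$. Let $\hat G'$ be an independent copy and put $\tilde f=\mathrm{Re}\langle\hat G,\hat G'\rangle$. Then

$$\tilde f-f=\mathrm{Re}\langle\hat G-G_{\mathbf X},G_{\mathbf X}\rangle+\mathrm{Re}\langle\hat G,\hat G'-G_{\mathbf X}\rangle.$$

Using (11), conditionally on $\hat G$ in the second term, we obtain

$$\|\tilde f-f\|_{(p)}\le C\theta(\sqrt f+\sqrt{\tau L})\le CL^{5/2}r^{-1/2}(\tau+f)\le\gamma(\tau+f).$$

By Fubini's theorem some realization has the required accuracy.

Next take $N=s$, so that $\theta\le2\sqrt{k/s}$. Let $\mathbf W$ be an independent $d\times r$ complex Gaussian matrix with entries of variance $1/d$. For fixed $y$, the variable $\|\mathbf Wy\|_2-\|y\|_2$ has $2p$th moment norm at most $C_0\sqrt{p/d}\,\|y\|_2$. Together with (11) this gives

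$$\big\|\|\mathbf W\hat G\|_2-\sqrt f\big\|_{(2p)}\le\frac\gamma{32}(\sqrt\tau+\sqrt f),$$

provided the constants in $s$ and $d$ are large. Hence $\big\|\|\mathbf W\hat G\|_2^2-f\big\|_{(p)}\le\frac\gamma4(\tau+f)$.

With probability at least $1-2^{-p}-ke^{-d}>0$, the error in $L^p(\nu)$ is at most $\frac\gamma2\|\tau+f\|_{L^p(\nu)}$ and all $\|\mathbf Wv_j\|_2\le2\sqrt k$. Rounding each $\mathbf Wv_j$ to $\mathcal Z$ changes $\|\mathbf W\hat G\|_2^2$ by at most $4\beta^2/\sqrt k\le\gamma/2$ and produces $\hat f$. □

The function $\tilde f$ has few indices but many coefficients, whereas the indices of $\hat f$ are expensive and its coefficients are cheap. The key lemma combines their advantages. We write $L^p(A)$ for the space with $\mu$ restricted to $A$.

**Lemma 8.** *There is $H=C\gamma^{-4}k\log k$ such that the following holds for every level, exponent and measurable set $A$. The set of $\mathbf X\in\mathcal X$ with $\|f_{\mathbf X}\|_{L^p(A)}\le3\tau$ can be partitioned into at most $e^{Hp/\tau}$ cells, in each of which $\|f_{\mathbf X}-f_{\mathbf X'}\|_{L^p(A)}\le30\gamma\tau$.*

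*Proof:* For each such $\mathbf X$ choose $\tilde f$ and $\hat f$ from Lemma 7, both within $4\gamma\tau$ of $f_{\mathbf X}$ in $L^p(A)$. First partition according to $T$. The number of choices has logarithm at most $Ck/\tau$.

Fix $T$. Let $\mathcal W$ be the span of the products of $1_A$ with $p-1$ factors $\psi_i\bar\psi_j$, $i,j\in T$. It is closed under conjugation and has dimension at most $k^{2p}$. With $1/p+1/p'=1$, define the seminorm

$$[g]=\sup\{|P(gw)|:w\in\mathcal W,\ \|w\|_{L^{p'}}\le1,\ \|w\|_{L^2}\le k^{3p}\}.$$

Hölder's inequality gives $[g]\le\|g\|_{L^p(A)}$.

Join two indices $i,j\le n$ if $[\psi_i\bar\psi_j]>k^{-2}$. For an orthonormal basis $(e_b)$ of $\mathcal W$, this implies $\sum_b|P(\psi_i\bar\psi_je_b)|^2>k^{-6p-4}$. Bessel's inequality gives $\sum_j|P(\psi_i\bar\psi_je_b)|^2\le\beta^2$ for each $i$ and $b$. So every index has at most $\beta^2k^{8p+4}\le k^{9p}$ neighbours.

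Now expand

$$\hat f=s^{-2}\sum_{a,b\le s}\langle z_a,z_b\rangle\psi_{j_a}\bar\psi_{j_b}.$$

Join positions $a,b$ if $j_a,j_b$ are joined, and call a connected component of positions *large* if it has at least $L$ elements. We split the sum into three parts.

*Pairs in different components.* These are not joined, and $|\langle z_a,z_b\rangle|\le4k$. Their sum has seminorm at most $4/k\le\gamma\tau$.

*Pairs in one large component.* Call their sum $g_1$. It is determined by a rooted spanning forest of the large components, the indices at its at most $s/L$ roots, one neighbour choice at every other vertex, and the vectors $z_a$. The number of possibilities is at most

$$(s+2)^s\,n^{s/L}\,k^{9ps}\,|\mathcal Z|^s\le e^{Csd\log k}.$$

*Pairs in one small component.* There are at most $sL$ of these. Their sum is a real combination of the functions $\mathrm{Re}(\psi_i\bar\psi_j)$ and $\mathrm{Im}(\psi_i\bar\psi_j)$, with absolute coefficients totalling at most $8kL/s\le\gamma\tau L$. Sample $N=\lceil CpL^2\rceil$ terms with probabilities equal to the absolute coefficients divided by $\gamma\tau L$, taking the zero function with the remaining probability. By symmetrization and Khintchine's inequality, the sum is within $\gamma\tau$ in $L^p$ of a function $g_2$ that equals $\gamma\tau L$ times a mean of $N$ signed such functions. There are at most $(5n^2)^N\le e^{CpL^3}\le e^{Cpk/\tau}$ possibilities for $g_2$.

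Let the cells be the classes of equal $(T,g_1,g_2)$. There are at most $e^{Hp/\tau}$ of them. In a cell $[\tilde f-g_1-g_2]\le10\gamma\tau$, so the difference $h=\tilde f-\tilde f'$ for two members has $[h]\le20\gamma\tau$.

For this particular function the seminorm controls the norm. Indeed $h$ is real, $|h|\le k^2$ and $p$ is even. If $\|h\|_{L^p(A)}\ge1/k$, then $w=1_Ah^{p-1}/\|h\|_{L^p(A)}^{p-1}$ is allowed in the definition of $[h]$, and $P(hw)=\|h\|_{L^p(A)}$. In either case $\|h\|_{L^p(A)}\le20\gamma\tau$. Adding the two approximation errors completes the proof. □

**Lemma 9.** *Condition (2) implies $\mathbb E\delta_{k,r}\le\epsilon$.*

*Proof:* By Jensen's inequality $\mathbb E\delta_{k,r}$ is nonincreasing in $m$. We may thus take $m=\lceil C_2k\log^7k\rceil$, and choose $C_1$ after $C_2$ so that $m\le k^2$.

*Nets.* We construct deterministic sets $\mathcal N_{\tau,p}$ of at most $e^{2Hp/\tau}$ functions with values in $[0,\tau]$, such that each $f=f_{\mathbf X}$ has $g_{\tau,p}\in\mathcal N_{\tau,p}$ with

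$$\mu\{|g_{\tau,p}-f\wedge\tau|>222\gamma\tau\}\le e^{-p}. \tag{12}$$

For $p<p_+$, apply Lemma 8 successively from level $\tau_0$ downwards, starting with $A_{\tau_0}$ equal to the whole space. In each cell at level $\tau$ choose a representative $f_\tau$, and subdivide the cell using $A_{\tau/2}=A_\tau\cap\{f_\tau\le\tau\}$. This is allowed because $\|f\|_{L^p(A_{\tau/2})}\le\tau+30\gamma\tau\le3\tau/2$. At level $\tau$ there are at most $e^{2Hp/\tau}$ cells in total.

Define $g_{\tau,p}=f_\tau\wedge\tau$ on $A_\tau$ and $g_{\tau,p}=\tau$ elsewhere. By Markov's inequality, outside a set of measure $2e^{-2p}\log k\le e^{-p}$ we have $|f-f_{\tau'}|\le222\gamma\tau'$ on $A_{\tau'}$ for all $\tau'\ge\tau$. A nonexceptional point outside $A_\tau$ was dropped at some $\tau'\ge2\tau$, so it has $f\ge\tau'/2\ge\tau$. This proves (12).

For $p=p_+$, let $\mathcal N_{\tau,p}$ consist of all the functions $\hat f\wedge\tau$. There are at most $(n|\mathcal Z|)^s\le e^{2Hp/\tau}$ of them. Apply Lemma 7 with $d\nu=(\tau+f)^{-p}d(\mu+P_m)$. Markov's inequality gives $|\hat f-f|\le e^2\gamma(\tau+f)$ outside a set of $(\mu+P_m)$-measure at most $e^{-p}<1/m$. This yields (12), and for this exponent no sample point is exceptional.

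*Exceptional samples.* Consider a pair in $\mathcal N_{\tau,p}\times\mathcal N_{\tau,2p}$ whose members differ by more than $444\gamma\tau$ on a set of measure at most $2e^{-p}$. This set contains $N$ or more samples with probability at most $(2me^{-p})^N\le e^{-pN/2}$. Take $N=14H/\tau$. A union bound over the pairs fails with probability at most $e^{-Hp/\tau}$.

Suppose none of these union bounds fails, and write $g_\tau=g_{\tau,p_-}$. By (12) they apply to the approximations of $f$ at consecutive exponents. Passing from $p_+$ down to $p_-$ gives

$$|g_\tau-f\wedge\tau|\le\epsilon\tau \tag{13}$$

at all but $28H\log L/\tau$ samples. By (12), inequality (13) also holds outside a set of $\mu$-measure $k^{-6}$.

*Summation.* Let $\chi_1(y)=y\wedge1$ and $\chi_\tau(y)=y\wedge\tau-y\wedge(\tau/2)$ for $\tau\ge2$. Then $f=\sum_\tau\chi_\tau(f)$. Put $g=\sum_\tau\chi_\tau(g_\tau)$. Where (13) holds, $|\chi_\tau(g_\tau)-\chi_\tau(f)|\le\epsilon\tau$, and for $\tau\ge2$ this difference vanishes unless $f\ge\tau/4$. Consequently

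$$P|g-f|\le10\epsilon,\qquad P_m|g-f|\le8\epsilon P_mf+\epsilon+\frac{CH\log k\log L}m.$$

Bernstein's inequality and a union bound over $\mathcal N_{\tau,p_-}$ give, except with probability $2e^{-Hp_-/\tau}$,

$$|(P_m-P)\chi_\tau(g_\tau)|\le\epsilon P\chi_\tau(g_\tau)+CHp_-/m.$$

Since $\log L\le\log k$, summing over the levels shows that

$$\delta_{k,r}\le C_0\epsilon(1+\delta_{k,r})+CH\log^2k/m.$$

Here $H\log^2k\le Ck\log^7k$. The total failure probability is at most $Ck^{-6}\log^2k$, and always $\delta_{k,r}\le\beta^2k$. Decreasing $\epsilon$ by a fixed factor and taking $C_2$ large proves the lemma. □

For ranks close to $k$ a shorter argument removes all logarithms. We no longer assume $r\ge C_1\log^6n$.

**Lemma 10.** *Condition (3) implies $\mathbb E\delta_{k,r}\le\epsilon$.*

*Proof:* Let $\mathbf E=\Phi^*\Phi-\mathbf I$ and $\ell=\lceil\log n\rceil$. For two lists of indices $\mathbf i,\mathbf j$ of length $\ell$, consider the $\ell^2$ functions $\bar\psi_{i_a}\psi_{j_b}$. Call the pair *regular* if the off-diagonal part of their Gram matrix in $L^2(\mu)$ has Frobenius norm at most $1$. The Gram matrix then has operator norm at most $\beta^4+1$.

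Apply (4) with $u=C\ell^2$ to the $\ell\times\ell$ array $\mathbf E_{\mathbf{ij}}$, and take a union bound over at most $e^{2\ell^2}$ regular pairs. Apply Hoeffding's inequality to the individual entries. Since $m\ge k\ge c\ell^4$, except with probability $\epsilon/(2\beta^2n)$ we have

$$\|\mathbf E_{\mathbf{ij}}\|_F\le C\Big(\frac\ell{\sqrt m}+\frac{\ell^3}m\Big)\le\frac{C\ell}{\sqrt m}\ \text{ for all regular pairs},\qquad\max_{i,j}|\mathbf E_{ij}|^2\le\frac{C\ell}m.$$

Now fix any $|S|=k$ and draw all entries of $\mathbf i,\mathbf j$ independently and uniformly from $S$. In each off-diagonal Gram entry, some list position occurs exactly once. Bessel's inequality in that position bounds the mean square of the entry by $\beta^6/k$. The pair is therefore irregular with probability at most $\beta^6\ell^4/k\le C/\ell$. Averaging over the lists gives

$$\frac{\|\mathbf E_{SS}\|_F^2}{k^2}=\frac{\mathbb E\|\mathbf E_{\mathbf{ij}}\|_F^2}{\ell^2}\le\frac Cm+\frac C\ell\cdot\frac{C\ell}m.$$

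Since $\|\mathbf X\mathbf X^*\|_F=r^{-1/2}$ on $\mathcal X$, it follows that $\delta_{k,r}\le Ck/\sqrt{mr}\le\epsilon/2$. The exceptional event adds at most $\epsilon/2$ to the expectation. □

**Theorem 11** (Uniform recovery without $\log n$). *There are $C,c>0$, depending only on $\beta$, such that if (2) or (3) holds, then with probability at least $1-e^{-cmr/k}$ the matrix $\Phi$ satisfies $\delta_{4k,\lceil r/50\rceil}\le1/4$. For such a matrix the conclusions of Theorem 2 hold for every admissible $\mathbf X$.*

*Proof:* Apply Lemma 9 or Lemma 10, followed by (6), to the pair $(4k,\lceil r/50\rceil)$ with $\epsilon=1/12$. □

## VI. Lower Bounds

We now show that (1) captures the effect of rank correctly for Walsh–Hadamard matrices, whatever algorithm is used. We need the following case of the theorem of Błasiok, Lopatto, Luh, Marcinek and Rao [10]. Let $n,s$ be powers of two with $n^\alpha\le s\le n^{1-\alpha}$, where $\alpha>0$ is fixed. Keep each row of the Walsh–Hadamard matrix independently with probability $c_\alpha s\log^2n/n$, for a small enough $c_\alpha>0$. Then with probability $1-o(1)$ the kept rows annihilate a nonzero $s$-sparse vector.

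**Theorem 12** (Optimality). *Fix $0<\alpha<1/2$. Let $\Phi$ be sampled from the Walsh–Hadamard system, with $n^\alpha\le k\le n^{1-\alpha}$ and $1\le r\le k^{1-\alpha}$. There is $c=c(\alpha)>0$ such that if*

$$m\le ck\Big(\log n+\frac{\log^2n}r\Big),$$

*then with probability $1-o(1)$ as $n\to\infty$ there are admissible $\mathbf X,\mathbf X'$ with $\Phi\mathbf X=\Phi\mathbf X'$ and $\mathrm{rank}(\mathbf X-\mathbf X')=r$. Any estimate has an error of rank at least $r/2$ for one of them.*

*Proof:* It suffices to find $\mathbf Z$ of rank $r$, with at most $k$ nonzero rows, such that $\Phi\mathbf Z=0$. For generic $\mathbf X$ on the support of $\mathbf Z$, both $\mathbf X$ and $\mathbf X+\mathbf Z$ are then admissible. Index the columns by $\mathbb F_2^{\log_2n}$.

Suppose $r\ge\log n$, so that $m\le2ck\log n$. Take a subspace $S$ of size $k'\in(k/2,k]$. Each row of $\Phi_S$ is uniform among $k'$ possible rows. For small $c$ and large $n$, the number never drawn has mean

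$$k'(1-1/k')^m\ge k'n^{-8c}\ge2k^{1-\alpha},$$

and its variance is at most its mean. So $\Phi_S$ has nullity at least $r$ with probability $1-o(1)$.

Suppose $r<\log n$, so that $m\le2c(k/r)\log^2n$. Let $s$ be the largest power of two not exceeding $k/r$, and apply the quoted theorem with $\alpha/2$. For small $c$, the distinct rows of $\Phi$ can be coupled to lie among the kept rows with probability $1-o(1)$. Thus $\ker\Phi$ contains a nonzero $s$-sparse vector. Translating a vector only changes the signs of its measurements, so all its translates are in the kernel. Their supports cover all $n$ indices, so they span a space of dimension at least $n/s\ge r$. Take $r$ independent translates as the columns of $\mathbf Z$. □

In this range (1) has the order $k(\log n+\frac1r\log^2n)$, so Theorems 6 and 12 match. The proof with $r=1$ also explains the form of (5). If $m\le ck\log^2n$ there is, with high probability, a $k$-sparse kernel vector $z$, and $\mathbf X$ cannot be distinguished from $\mathbf X+zw^*$ at any rank.

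Finally, for any $\Phi$ with $m\le k/2$, every $k$ columns have nullity at least $k/2$, and the same argument forces an error of rank at least $r/4$. Hence the order $m=O(k)$ given by (3) at proportional rank is optimal.

## VII. Conclusion

The saving that rank brings for Gaussian measurements and a fixed signal has a counterpart for all bounded orthonormal systems, uniformly over signals in general position. The rank divides the product of logarithms in the optimal RIP bound, and the resulting condition is sharp for Walsh–Hadamard matrices in the range of Theorem 12. A rank of order $\log^6n$ removes the dependence of $m$ on $n$, and for $k\ge\log^5n$ a proportional rank allows $m=O(k)$.

The results concern noiseless data and a randomized selection rule. The exponents in (2) are unlikely to be optimal. It remains open whether $m\ge Ck(\log\frac{ek}r+\frac1r\log(2k)\log\frac nk)$ suffices for all $n$, $k$ and $r$.
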